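# Learning Label-Space Equilibrium Graph Networks with Shallow Variants: Depth and Approximation Bounds, Sharp in the Linear Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep graph neural networks (GNNs) often fail to beat shallow ones, and merging predictors of different depths on held-out labels helps in practice. We study what such merging can provably achieve. Our benchmark is the best *label-space equilibrium network*. This is an infinitely deep GNN whose states are class scores. It minimizes an unknown smooth, strongly convex energy with condition number $\kappa$ and gradient in the span of $k$ known one-hop maps.

Our method repeatedly propagates the frozen predictions of all shallower stages and merges them by least squares. It needs the unlabelled data distribution (a single fixed graph is allowed) and bounded labels. With $O(\sqrt\kappa\log(\kappa/\varepsilon))$ stages and $\tilde O(\kappa^2k/\varepsilon^2)$ labelled nodes, its expected root excess risk is at most $(1+\varepsilon)\sqrt\kappa$ times that of the benchmark, plus $\varepsilon$.

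For linear networks, $L$ stages of radius $r$ give a convergence term $\operatorname{sech}(rLa)$ and a limiting approximation factor $\coth(ra)$, where $\cosh a=(\kappa+1)/(\kappa-1)$. No statistical query learner with budget $o(k^{r+1})$ can improve the factor, and none with $L$ rounds can improve the convergence term. The method's own budget is $O(k^{2r})$. Finally, the shallow variants are needed: greedy merging that keeps only the latest predictions can require $\Omega(\kappa\log(1/\varepsilon))$ stages at high accuracy, even with Bayes-optimal gates.

## 1 Introduction

On graphs that mix homophily and heterophily, the evidence about a node's label may lie many hops away. Reaching it takes depth, but deep GNNs are hard to train and tend to overfit. Deng et al. [1] split the risk of a deep GNN into representation, optimization and generalization errors, and observe that existing remedies trade one for another. They ask whether generalization can be improved at no cost in the other two.

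Their method, Moscat, trains experts of several depths separately. It propagates their predictions over the graph and fits a gate on a holdout set. No gradient flows from a larger scope to a smaller one, a rule they call *hard scoping*. The method works well, but their theory concerns single experts on a two-class block model and gives no guarantee for the gate. Boosting analyses of multi-scale GNNs [2] do give guarantees, under the assumption that every stage finds a useful weak learner.

This leaves a basic question. *Can frozen shallow predictors, merged on held-out labels, compete with the best network of unlimited depth, and at what cost?*

We answer it for equilibrium networks that propagate class scores, a class that includes personalized PageRank models and their signed and nonlinear versions. The answer is to apply a Moscat-style gate repeatedly. The residual of a least-squares gate is orthogonal to everything the gate has seen. If it has seen the propagated predictions of all shallower stages, it inherits the guarantee of an accelerated optimization method on every admissible energy at once. It never has to identify the energy. Our contributions are as follows.

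**One guarantee for all three errors.** With bounded labels and a known unlabelled distribution, the merged predictor competes with every $\kappa$-conditioned label-space equilibrium network, up to a factor of about $\sqrt\kappa$ in root excess risk. Training consists of linear regressions. The number of labels is polynomial in $\kappa$ and linear in $k$ (Theorem 4.2).

**Sharp constants for linear networks.** We obtain the exact worst-case error at each scope. We also obtain a trade-off between computation and approximation that is tight for statistical query learners, up to a factor of two in the exponent of $k$ (Theorems 3.1 and 4.1).

**A role for the shallow variants.** For greedy merging at high accuracy, keeping them reduces the worst-case number of stages from order $\kappa\log(1/\varepsilon)$ to order $\sqrt\kappa\log(1/\varepsilon)$ (Theorems 3.2 and 4.1).

Related work is in Appendix A, and the proofs are in Appendix B.

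## 2 Preliminaries

**Data.** An instance $\omega$ is a graph on $n$ nodes together with node features. Its law is known to the learner. A deterministic $\omega$ is the transductive setting. Labels satisfy $y_v\in\mathbb R^C$ and $|y_v|\le1$, and are otherwise arbitrary. A labelled example is an independent draw of $(\omega,v,y_v)$ with $v$ uniform. It reveals no label of a neighbour of $v$.

**Risk.** Predictors $f(\omega)\in\mathbb R^{n\times C}$ form a Hilbert space $\mathcal H$ with
$$\langle f,g\rangle=\mathbb E\,\frac1n\sum_v f_v\cdot g_v .$$
The Bayes predictor is $m_v=\mathbb E[y_v\mid\omega]$, and $\|f-m\|^2$ is the excess squared risk. For one-hot labels, the excess classification error of $\arg\max f_v$ is at most $\sqrt2\,\|f-m\|$. A predictor has *scope* $\ell$ if $f_v$ depends only on the $\ell$-hop neighbourhood of $v$.

**Equilibrium networks.** A *dictionary* is a known list of maps $\phi_1,\dots,\phi_k:\mathcal H\to\mathcal H$. Each $\phi_j(z)_v$ depends only on the features and the values of $z$ within one hop of $v$.

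**Definition 2.1.** A predictor $z^\star$ is a *$\kappa$-conditioned equilibrium network* if it minimizes a $\mu$-strongly convex, $\beta$-smooth function $\mathcal E:\mathcal H\to\mathbb R$ with $\beta/\mu\le\kappa$ and $\nabla\mathcal E=\sum_j\theta_j\phi_j$ for some $\theta\in\mathbb R^k$. We write $\mathrm{opt}_\kappa$ for the infimum of $\|z^\star-m\|$ over these networks.

Such a network is the limit of infinitely many layers $z\leftarrow z-\nabla\mathcal E(z)/\beta$. The dictionary is *linear* if each $\phi_j$ is a bounded linear operator or a constant map, called a *source*. Then $z^\star=J^{-1}h$, where $J$ is a self-adjoint combination of the operators and $h$ is a combination of the sources. For $\kappa>1$ we put
$$a=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\text{so that}\qquad\cosh a=\frac{\kappa+1}{\kappa-1},\qquad a\ge\frac2{\sqrt\kappa}.$$

**Examples.**

- Personalized PageRank on fixed feature encodings [4, 5] has $J=I-\alpha\tilde A$, with $\tilde A$ the normalized adjacency matrix, and $\kappa=(1+\alpha)/(1-\alpha)$.
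- Splitting $\tilde A$ by observable edge types gives each type its own positive or negative weight.
- Smooth convex edge penalties, such as Huber penalties, give nonlinear networks.
- Let $B$ be symmetric and supported on the edges, with absolute row sums at most $\alpha<1$. Suppose node $v$ repeatedly copies the $\pm1$ label of $u$, multiplied by the sign of $B_{vu}$, with probability $|B_{vu}|$. Otherwise it redraws its label from its features. The stationary means satisfy $m=Bm+h$. So $\mathrm{opt}_\kappa=0$ for $\kappa=(1+\alpha)/(1-\alpha)$ whenever the dictionary spans $I$, $B$ and $h$.

## 3 Understanding the Cost of Depth

### 3.1 What Can Any Learner Achieve?

A *query learner* works in rounds. In each round it submits functions $\psi\in\mathcal H$ with $\|\psi\|\le1$ and receives each $\langle\psi,m\rangle$ up to an adversarial error $\delta$. It may output any predictor, of any scope or architecture. If it makes at most $q$ queries, its *budget* is $q/\delta^2$.

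For $\pm1$ labels this model contains the statistical query model [15]. In particular, it covers end-to-end training with inexact population gradients, at one round per step.

**Theorem 3.1 (Limits on scope, rounds and approximation).** Fix $\kappa>1$, integers $r,L\ge1$, a number $\eta\in(0,1)$ and an integer $d\ge4/\eta$. There are two families of problems on paths, with $\pm1$ labels and $\|m\|^2\ge1/(rL+2)$. Each family has one instance law and one linear dictionary, of size $k\le(rL+1)d+1$. They have the following properties.

**(a)** In the first family, $\mathrm{opt}_\kappa=0$, and every predictor of scope at most $rL$ satisfies
$$\|f-m\|\ge\operatorname{sech}(rLa)\,\|m\|.$$

**(b)** Consider any query learner with budget at most $d^{r+1}/4$ and at most $L$ rounds. For some member of the first family and some valid oracle, with probability at least $1/2$,
$$\|f-m\|\ge(1-\eta)\operatorname{sech}(rLa)\,\|m\|.$$

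**(c)** Consider any query learner with budget at most $d^{r+1}/4$ and any number of rounds. For some member of the second family and some valid oracle, with probability at least $1/2$,
$$\|f-m\|\ge(1-\eta)\|m\|\ge(1-\eta)\coth(ra)\,\mathrm{opt}_\kappa.$$

The hardness comes from heterophily. A hidden feature decides whether each edge preserves or flips the label, and along a path these signs multiply into a parity.

For large $\kappa$, a budget that is a fixed polynomial in $k$ therefore forces an approximation factor $\Omega(\sqrt\kappa)$. It also forces $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds to reach relative error $\varepsilon$, however large the scope.

### 3.2 What Is Lost by Discarding the Shallow Variants?

Let $g_0$ be the Bayes predictor given a node's own features. In *forgetful merging*, $g_{t+1,v}$ is the conditional expectation of $y_v$ given the features of $v$ and the values of $g_t$ at $v$ and its neighbours. In *merging with memory*, it is also conditioned on the values of $g_0,\dots,g_{t-1}$ at those nodes. Both use ideal gates and unlimited data.

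**Theorem 3.2 (Forgetful merging is slow).** For every $\kappa\ge32$ there is a problem on a single edge, with $\pm1$ labels and $g_0\ne m$, whose Bayes predictor is a $\kappa$-conditioned linear equilibrium network. On this problem, merging with memory gives $g_3=m$, while forgetful merging satisfies
$$\|g_t-m\|^2\ge\frac{(1-16/\kappa)^t}{6\kappa^4}\,\|g_0-m\|^2\qquad\text{for all }t.$$

So forgetful merging needs $\Omega(\kappa\log(1/\varepsilon))$ stages to reach relative squared error $\varepsilon\le\kappa^{-5}$.

## 4 Proposed Method: Cascade

### 4.1 The Workflow

Cascade builds nested spaces $W_t\subset\mathcal H$ and predictors $f_t\in W_t$, starting from $W_0=\{0\}$ and $f_0=0$. For $t=0,\dots,L-1$ it performs the following steps.

**Propagating predictions.** The space $W_{t+1}$ is spanned by $W_t$ and a list of new inputs.

- *Linear version, radius $r$.* The inputs are all products of at most $r$ operators applied to $f_t$, and all products of at most $r-1$ operators applied to a source.
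- *General version.* For each $\tau\in\{1,\frac12,\dots,2^{-\lceil\log_2L\rceil}\}$, keep running averages of the shallow variants:
$$z^\tau_0=0,\qquad p^\tau_t=(1-\tau)z_t^\tau+\tau f_t,\qquad z^\tau_{t+1}=(1-\tau)z^\tau_t+\tau f_{t+1}.$$
The inputs are all the $\phi_j(p_t^\tau)$.

**Adding scope experts.** A total of $M\ge0$ other predictors, such as GNNs trained on separate data, may be added as inputs at any stages.

**Fitting the gate on a holdout set.** Take an orthonormal basis $(\psi_i)$ of the orthogonal complement of $W_t$ in $W_{t+1}$. Let $\hat c_i$ be the mean of $\psi_i(\omega)_v\cdot y_v$ over $N$ fresh examples, and set
$$f_{t+1}=f_t+\sum_i\hat c_i\psi_i.$$

Earlier coefficients are never revised, so scoping is hard. Without experts, $f_L$ has scope at most $rL$ in the linear version and at most $L$ in the general version. On a fixed graph, training consists of dictionary evaluations and Gram–Schmidt orthogonalization. The method uses neither $\kappa$ nor $\theta$.

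### 4.2 Guarantees

**Theorem 4.1 (Linear networks).** Suppose the dictionary is linear, and let $D=M+L(k+1)^r$. For every $\kappa>1$, with $\rho=\operatorname{sech}(rLa)$, the linear version satisfies
$$\mathbb E\|f_L-m\|\le(1+\rho)\coth(ra)\,\mathrm{opt}_\kappa+\rho\,\|m\|+4\coth(ra)\sqrt{D/N}.$$

**Theorem 4.2 (Nonlinear networks).** For any dictionary, let $D=M+Lk(1+\lceil\log_2L\rceil)$. For every $\kappa\in(1,L^2]$, with $\eta=e^{-L/(4\sqrt\kappa)}$, the general version satisfies
$$\mathbb E\|f_L-m\|\le(1+\eta)\sqrt\kappa\;\mathrm{opt}_\kappa+2\sqrt\kappa\,\eta+5\sqrt{\kappa D/N}.$$

Both bounds also hold in the query model, with $L$ rounds, at most $D$ queries, and $1/N$ replaced by $\delta^2$.

Taking $L=O(\sqrt\kappa\log(\kappa/\varepsilon))$ in Theorem 4.2 gives error $(1+\varepsilon)\sqrt\kappa\,\mathrm{opt}_\kappa+\varepsilon$ from $LN=\tilde O(\kappa^2(k+M)/\varepsilon^2)$ labels. When the Bayes predictor belongs to the class, Cascade approaches the Bayes risk.

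### 4.3 Discussion and Analysis

**Sharpness.** Take $M=0$. When $\mathrm{opt}_\kappa=0$ and $N\to\infty$, Theorem 4.1 matches Theorem 3.1(a) exactly, for every $\kappa$, $r$ and $L$. Thus $\operatorname{sech}(rLa)$ is the worst-case relative error of the best predictor of scope $rL$, and hard scoping attains it.

Parts (b) and (c) show that improving either constant, with $L$ rounds in the case of (b), takes budget $\Omega(k^{r+1})$. For fixed $\kappa$, $r$, $L$ and accuracy, Cascade has budget $O(k^{2r})$. We do not close this gap in the exponent. The nonlinear factor $\sqrt\kappa$ is within a factor of two of $\coth a=(\kappa+1)/(2\sqrt\kappa)$.

**Why the states must be class scores.** In the second hard family, the target at the last node is exactly a rescaled coordinate of a network in the class. If the other nodes were unscored hidden states, the benchmark would have zero error and the proof of (c) would be unchanged. Since $r$ is arbitrary, no guarantee of our form extends to hidden states under a fixed polynomial query budget.

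**Observable subgroups.** Partition the nodes into $G$ groups determined by $\omega$, and multiply every input by each group indicator. This multiplies $D$ by $G$, and projection onto $W_L$ then commutes with restriction to a group. By Lemma B.2, the error of $f_L$ restricted to any group exceeds that of any earlier stage or expert by at most $2\xi$, where $\mathbb E\xi^2\le D/N$. This does not cover groups defined by true node homophily, which depend on the labels.

**Directed graphs.** Suppose $J=I-B$ is not symmetric but $\|B\|\le s<1$. Replacing the two Chebyshev polynomials in the proof of Theorem 4.1 by monomials gives the same bound against $J^{-1}h$, with $\rho=s^{rL}$ and with $(1-s^{2r})^{-1/2}$ in place of $\coth(ra)$.

## 5 Conclusion

For convex equilibrium networks in label space, sequential merging on held-out labels controls representation, optimization and generalization error together. In the linear case it uses scope optimally in the worst case, and the shallow variants supply the acceleration. The results concern squared loss, a finite known dictionary and a repeated gate. They give no guarantee for the single gate of the original Moscat, and we report no experiments.

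## Appendix A Related Work

### A.1 Stagewise training on graphs

Regressing on earlier predictions goes back to stacking [8]. It was used on graphs in stacked graphical learning [9] and inference machines [10], and recently with closed-form ridge layers [11]. Cascade belongs to this family, and takes its propagated multi-scope predictions and holdout gate from [1]. The contribution here is the guarantee against an infinitely deep benchmark, together with the lower bounds.

Oono and Suzuki [2] bound test error under a weak learning condition. We need no such condition, because the benchmark's own gradient supplies the useful direction. Baranwal [12] studies the value of depth in a sparse block model. Implicit GNNs with hidden states [6, 7] lie outside our class.

### A.2 Aggregation of predictions

In networked information aggregation [13, 14], agents regress on each other's predictions of one common label. Orthogonality of residuals drives those analyses too. Here each node has its own label, and the unknown object is the coupling between nodes.

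### A.3 Techniques

Chebyshev bounds and their extremal instances are classical [18, 20], as is the quasi-optimality of Galerkin solutions [21]. The potential in Appendix B.4 is of Nesterov's type [19].

The closest idea is the *idealized algorithm* of Karimi and Vavasis [3]. It accelerates by projecting the minimizer of a known function onto a search space, which cannot be implemented in general. Labels make such a projection available. In our setting, however, the function is unknown, and the projected target need not be its minimizer.

The query lower bounds combine the extremal instance with the standard parity argument [16], arranged as a staircase [17]. Appendix B.2 perturbs a monotonicity property of steepest descent related to [22].

## Appendix B Proofs

We write $T_\ell$ for the Chebyshev polynomial. It satisfies $|T_\ell|\le1$ on $[-1,1]$ and $T_\ell(\cosh x)=\cosh(\ell x)$.

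### B.1 Proof of Theorem 3.1

**Lemma B.1.** For every $\ell\ge1$ there are a symmetric tridiagonal matrix $K$ of order $\ell+1$ with spectrum in $[1,\kappa]$, a unit vector $u$ and a scalar $b$ such that $Ku=be_1$ and $|u_{\ell+1}|=\operatorname{sech}(\ell a)$.

*Proof.* For $0\le j\le\ell$ let $\lambda_j=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{j\pi}\ell$, and let $\Lambda=\operatorname{diag}(\lambda_j)$. The polynomial
$$P(\lambda)=T_\ell\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big)\operatorname{sech}(\ell a)$$
has $P(0)=1$ and $P(\lambda_j)=(-1)^j\operatorname{sech}(\ell a)$. Put $\pi_j=\prod_{i\ne j}(\lambda_j-\lambda_i)$, whose signs alternate. Let $u$ be a unit vector whose squared coordinates are proportional to $1/(\lambda_j|\pi_j|)$.

Gram–Schmidt applied to $\Lambda u,\dots,\Lambda^{\ell+1}u$ gives an orthonormal basis $e_1,\dots,e_{\ell+1}$. In this basis $\Lambda$ is a tridiagonal matrix $K$, and $Ku=be_1$.

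For $1\le i\le\ell$, the product $\langle P(\Lambda)u,\Lambda^iu\rangle$ is a multiple of $\sum_j\lambda_j^{i-1}/\pi_j$. This sum is an $\ell$-th divided difference of a polynomial of degree less than $\ell$, so it vanishes. Also $u-P(\Lambda)u\in\operatorname{span}(e_1,\dots,e_\ell)$. Hence $P(\Lambda)u$ is the component of $u$ along $e_{\ell+1}$, and its norm is $\operatorname{sech}(\ell a)$. ∎

**The construction.** Take the path $0,1,\dots,\ell+1$. Every node carries its index. Each node $i\le\ell$ also carries independent uniform signs $X_{i,1},\dots,X_{i,d}$. For hidden indices $j_0,\dots,j_\ell\in\{1,\dots,d\}$, set
$$\epsilon_i=X_{i,j_i},\qquad\chi_i=\epsilon_0\cdots\epsilon_{i-1}.$$
Let $J$ act as the identity at node $0$ and as $\operatorname{diag}(\chi)K\operatorname{diag}(\chi)$ on the other nodes. Its diagonal is fixed, and its entry on edge $(i,i+1)$ is $\epsilon_iK_{i,i+1}$ for $i\ge1$. Let $h$ equal $\gamma b\epsilon_0$ at node $1$ and zero elsewhere. Then $z^\star=J^{-1}h$ has $z^\star_0=0$ and $z^\star_i=\gamma u_i\chi_i$ for $i\ge1$.

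One diagonal operator, $\ell d$ edge operators and $d$ sources span all such pairs $(J,h)$, and all of them are one-hop. Labels are $\pm1$ with mean $m$, specified below. We write $f^{[i]}$ for the restriction of $f$ to node $i$.

**Part (a).** Take $\ell=rL$, $\gamma=1$ and $m=z^\star$. Then $\|m\|^2=1/(\ell+2)$. At the last node, a predictor of scope $\ell$ does not see $\epsilon_0$, so it is orthogonal to $m^{[\ell+1]}$. Its error is at least $\|m^{[\ell+1]}\|=\operatorname{sech}(\ell a)\|m\|$.

**Part (b).** Use the same family and draw the hidden indices uniformly. In round $t$, answer each query $\psi$ with $\sum_{i\le rt}\langle\psi,m^{[i]}\rangle$. These answers depend only on the first $rt$ indices. So the queries of round $t$ depend only on the first $r(t-1)$ indices and the learner's randomness. Condition on these.

For $i>rt$, the function $m^{[i]}$ is uniform over at least $d^{r+1}$ orthogonal functions of equal norm. Bessel's inequality gives
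$$\mathbb E\langle\psi,m^{[i]}\rangle^2\le d^{-(r+1)}\|\psi^{[i]}\|^2\|m^{[i]}\|^2 .$$
By the Minkowski and Cauchy–Schwarz inequalities, the error of the answer has second moment at most $d^{-(r+1)}$. So all answers are valid except with probability at most $q/(\delta^2d^{r+1})\le1/4$.

Under these answers the output $f$ does not depend on $j_\ell$. By Bessel's inequality again, the squared cosine between $f^{[\ell+1]}$ and $m^{[\ell+1]}$ has mean at most $1/d$, where the cosine is taken as $0$ if $f^{[\ell+1]}=0$. It exceeds $\eta$ with probability at most $1/(\eta d)\le1/4$. Otherwise
$$\|f-m\|\ge\sqrt{1-\eta}\,\|m^{[\ell+1]}\|\ge(1-\eta)\operatorname{sech}(rLa)\|m\|.$$
Let the actual oracle give these answers when they are valid, and exact answers otherwise. Averaging over the indices yields one choice of them that proves (b).

**Part (c).** Take $\ell=r$ and $\gamma=u_{\ell+1}$. Let $m$ equal $\chi_{\ell+1}$ at the last node and zero elsewhere. Then
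$$\|m\|^2=\frac1{r+2},\qquad\langle m,z^\star\rangle=\|z^\star\|^2=\operatorname{sech}^2(ra)\|m\|^2 .$$
Hence $\mathrm{opt}_\kappa\le\|m-z^\star\|=\tanh(ra)\|m\|$.

The target is uniform over $d^{r+1}$ orthogonal functions. Answer every query with $0$. As in (b), these answers are all valid except with probability $1/4$. The output is then independent of the indices, so $\|f-m\|\ge(1-\eta)\|m\|$ except with a further probability $1/4$. Averaging proves (c). ∎

### B.2 Proof of Theorem 3.2

**The construction.** Put $\alpha=\frac{\kappa-1}{\kappa+1}$ and $s=1-\frac2\kappa$, so that $s<\alpha$. Define
$$K=\operatorname{diag}(0,s,-s)/\alpha,\qquad T=I-\alpha K=\operatorname{diag}(1,1-s,1+s),\qquad H=(I-K^2)^{1/2},$$
$$u=\big(3\kappa^2,\sqrt{1+s},\sqrt{1-s}\big),\qquad\nu=\big(u,(\alpha H)^{-1}Tu\big),\qquad\Sigma=\begin{pmatrix}K&H\\H&-K\end{pmatrix}.$$
The matrix $\Sigma$ is symmetric and orthogonal. Let $\zeta=(\zeta',\zeta'')$ be uniform on the unit sphere of $\mathbb R^3\times\mathbb R^3$. Node 1 has feature $\zeta''$ and node 2 has feature $(\Sigma\zeta)''$. Together these determine $\zeta$, because $H$ is invertible. The label means are
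$$m_1=\langle\nu,\zeta\rangle/|\nu|,\qquad m_2=\langle\nu,\Sigma\zeta\rangle/|\nu|.$$
The map $\zeta\mapsto\Sigma\zeta$ preserves the law and exchanges the two nodes.

We have $(\Sigma\nu)'=u/\alpha$. So $m_1-\alpha m_2$ depends only on the feature of node 1, and the symmetric statement holds for node 2. Thus $m=J^{-1}h$ with $J=\left(\begin{smallmatrix}1&-\alpha\\-\alpha&1\end{smallmatrix}\right)$, which has condition number $\kappa$.

**Reduction to three dimensions.** For the uniform law on a sphere, conditioning one linear function on others is orthogonal projection. By induction, the error at node 1 is $\langle e_t,\zeta'\rangle/|\nu|$ for some $e_t\in\mathbb R^3$, with $e_0=u$. Put $q_t=u-e_t$. Up to scale and modulo $\zeta''$, node 1's own prediction has coefficient vector $q_t$. Its neighbour's prediction has coefficient vector $u-\alpha Ke_t=q_t+Te_t$.

With memory, therefore, $e_t\perp Te_i$ for all $i<t$. Since $T$ is positive definite, at most three of the $e_t$ are nonzero. The errors are nonincreasing, so $e_3=0$.

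Without memory, $e_{t+1}$ is the component of $u$ orthogonal to $q_t$ and $Te_t$. Write $R_t=|e_t|^2$ and $\gamma_t=1-R_{t+1}/R_t$. Direct calculation gives
$$q_1=Tu,\qquad e_1=\big(0,s\sqrt{1+s},-s\sqrt{1-s}\big),\qquad R_1=2s^2.$$
Moreover $|e_{t+1}|\le|(I-T)e_t|\le s|e_t|$. So for $t\ge1$ we have $|e_t|\le\sqrt2s^t$ and $|q_t|\ge3\kappa^2$.

**Progress stays small.** For $t\ge1$ and $e_t\ne0$, the update is
$$e_{t+1}=e_t-\eta_t(Te_t-c_tq_t),\qquad c_t=\frac{\langle Te_t,q_t\rangle}{|q_t|^2},\qquad\eta_t=\frac{\langle e_t,Te_t\rangle}{|Te_t-c_tq_t|^2}.$$
Since $e_t\perp q_t$, we have $|Te_t-c_tq_t|\ge\langle e_t,Te_t\rangle/|e_t|$. Hence $\eta_t\le1/(1-s)=\kappa/2$. Also $|c_t|\le2|e_t|/(3\kappa^2)$. The numbers $b_t=|\eta_tc_t|$ therefore sum to at most $1/(3\sqrt2)$.

Put $w=2s^2(1-s^2)\le1/2$. Then $\langle e_1,Te_1\rangle=|Te_1|^2=w$ and $\langle Te_1,q_1\rangle=-w$, so
$$\gamma_1=\frac{w^2}{2s^2\,(w-w^2/|q_1|^2)}\le2(1-s^2)\le\frac8\kappa .$$

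The orthogonality relations give
$$\langle e_{t+1},e_t\rangle=R_{t+1},\qquad\langle Te_{t+1},e_t\rangle=0,\qquad\langle q_{t+1},e_t\rangle=R_t-R_{t+1}.$$
Substituting the update for $e_{t+2}$ yields
$$\sqrt{R_{t+2}R_t}\ge\langle e_{t+2},e_t\rangle\ge R_{t+1}-b_{t+1}(R_t-R_{t+1}).$$
When $\gamma_t\le1/2$, dividing by $R_t$ and squaring gives $\gamma_{t+1}\le(1+2b_{t+1})\gamma_t$. Since $e^{\sqrt2/3}<2$, induction shows that $\gamma_t\le16/\kappa\le1/2$ for all $t\ge1$.

Thus $R_t\ge2s^2(1-16/\kappa)^{t-1}$ for $t\ge1$. Finally, $R_0=9\kappa^4+2\le12s^2\kappa^4$ for $\kappa\ge32$, which proves the bound. ∎

### B.3 Proof of Theorem 4.1

Let $P_t$ be the orthogonal projection onto $W_t$. In both versions of Cascade, $\dim W_L\le D$.

**Lemma B.2 (Estimation error is a change of target).** Put $m'=f_L+m-P_Lm$ and $\xi=\|m'-m\|$. Then $f_t=P_tm'$ for every $t\le L$, and $\mathbb E\xi^2\le D/N$. In the query model, $\xi^2\le D\delta^2$.

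*Proof.* We have $f_t\in W_t$, while $f_L-f_t$ and $m-P_Lm$ are orthogonal to $W_t$. This proves the first claim. Next, $\xi^2=\sum_i(\hat c_i-\langle\psi_i,m\rangle)^2$, summed over all stages. Given the earlier stages, each $\hat c_i$ is unbiased. Its variance is at most $\|\psi_i\|^2/N=1/N$, because $|y_v|\le1$. In the query model each term is at most $\delta^2$. ∎

Fix the outcome of training and a network $z^\star=J^{-1}h$. Rescale the energy so that $B=I-J$ has $\|B\|\le1/\cosh a$.

**Step 1: one stage contains $r$ accelerated layers.** Put
$$\sigma=\cosh(ra),\qquad B_r=T_r(B\cosh a)/\sigma,\qquad J_r=I-B_r.$$
Then $B_r$ is self-adjoint and $\|B_r\|\le1/\sigma$. The polynomial that defines $B_r$ equals $1$ at $1$. So $J_r=Q_0(B)J$ for a polynomial $Q_0$ of degree $r-1$. Let $F_t=\operatorname{span}(f_0,\dots,f_t)$. The choice of inputs gives
$$J_rz^\star=Q_0(B)h\in W_1,\qquad J_rF_t\subset W_{t+1}\quad(t<L).\tag{1}$$

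**Step 2: compress to the span of the predictions.** Let $V=F_L+\operatorname{span}(m')$, with orthogonal projection $\Pi$. The space $V$ is spanned by $F_t$, the increments $f_{i+1}-f_i$ for $t\le i<L$, and $m'-f_L$. By Lemma B.2, these increments and $m'-f_L$ are orthogonal to $W_t\supset F_t$. Hence
$$\Pi W_t\subset F_t\qquad(t\le L).\tag{2}$$
Let $S$ be the restriction of $\Pi B_r$ to $V$. It is self-adjoint with $\|S\|\le1/\sigma<1$. Let $x\in V$ solve $(I-S)x=\Pi J_rz^\star$. By (1) and (2),
$$(I-S)x\in F_1,\qquad SF_t\subset F_{t+1}\quad(t<L).\tag{3}$$

**Step 3: the predictions nearly span $x$.** Let $P(\lambda)=T_L(\sigma\lambda)/T_L(\sigma)$. Then $\|P(S)\|\le\operatorname{sech}(rLa)=\rho$. Also $1-P(\lambda)=Q(\lambda)(1-\lambda)$ for a polynomial $Q$ of degree $L-1$. By (3),
$$x-P(S)x=Q(S)(I-S)x\in F_L.$$
Since $f_L$ is the point of $W_L$ closest to $m'$,
$$\|m'-f_L\|\le\|m'-x\|+\rho\|x\|\le(1+\rho)\|m'-x\|+\rho\|m'\|.\tag{4}$$

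**Step 4: $x$ is nearly as good as $z^\star$.** Put $u=m'-x\in V$ and $w=x-z^\star$. By the definition of $x$, the vector $J_rw$ is orthogonal to $V$. So $|\langle u,w\rangle|=|\langle u,B_rw\rangle|\le\|u\|\|w\|/\sigma$, and
$$\|m'-z^\star\|^2\ge\|u\|^2-\frac2\sigma\|u\|\|w\|+\|w\|^2\ge(1-\sigma^{-2})\|u\|^2 .$$
That is, $\|m'-x\|\le\coth(ra)\|m'-z^\star\|$.

Substitute this into (4) and replace $m'$ by $m$ using the triangle inequality. The resulting coefficient of $\xi$ is $1+\rho+(1+\rho)\coth(ra)\le4\coth(ra)$. Taking expectations and then the infimum over $z^\star$ completes the proof. ∎

### B.4 Proof of Theorem 4.2

Fix the outcome of training and a network $z^\star$ with energy $\mathcal E$. We may take $\beta=\kappa\mu$. Since $L\ge\sqrt\kappa$, the grid contains a value $\tau$ with $1/(2\sqrt\kappa)<\tau\le1/\sqrt\kappa$. We drop the superscript $\tau$. With $m'$ as in Lemma B.2, define
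$$R_t=\|m'-f_t\|^2,\qquad\Psi_t=\mathcal E(z_t)-\mathcal E(m')+\frac\mu2R_t .$$

The gradient $g=\nabla\mathcal E(p_t)$ lies in $W_{t+1}$, and $p_t$ lies in $W_t$. Lemma B.2 therefore gives
$$\langle g,f_{t+1}\rangle=\langle g,m'\rangle,\qquad\|f_{t+1}-f_t\|^2=R_t-R_{t+1},\qquad\|m'-p_t\|^2\ge R_t.$$
We also have
$$z_{t+1}-p_t=\tau(f_{t+1}-f_t)=(1-\tau)(z_t-p_t)+\tau(f_{t+1}-p_t).$$
Apply smoothness and $\beta\tau^2\le\mu$, and then strong convexity:
$$\begin{aligned}
\mathcal E(z_{t+1})&\le(1-\tau)\big[\mathcal E(p_t)+\langle g,z_t-p_t\rangle\big]+\tau\big[\mathcal E(p_t)+\langle g,m'-p_t\rangle\big]+\frac\mu2(R_t-R_{t+1})\\
&\le(1-\tau)\mathcal E(z_t)+\tau\mathcal E(m')-\frac{\tau\mu}2R_t+\frac\mu2(R_t-R_{t+1}).
\end{aligned}$$
This says that $\Psi_{t+1}\le(1-\tau)\Psi_t$. Hence $\Psi_L\le\lambda\Psi_0$, where $\lambda=(1-\tau)^L\le\eta^2$.

Put $\Delta=\|m'-z^\star\|$ and $\Gamma=\mathcal E(m')-\mathcal E(z^\star)$, so that $0\le\Gamma\le\beta\Delta^2/2$. Then
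$$\Psi_L\ge\frac\mu2R_L-\Gamma,\qquad\Psi_0\le\frac\beta2\|z^\star\|^2-\Gamma+\frac\mu2\|m'\|^2 .$$
Using $\|z^\star\|^2\le2\Delta^2+2\|m'\|^2$, we obtain
$$R_L\le\kappa(1-\lambda)\Delta^2+\lambda\big(\kappa\|z^\star\|^2+\|m'\|^2\big)\le\kappa(1+\lambda)\Delta^2+3\kappa\lambda\|m'\|^2 .$$

Take square roots, and use $\Delta\le\|m-z^\star\|+\xi$, $\|m'\|\le1+\xi$ and $\|f_L-m\|\le\sqrt{R_L}+\xi$. This gives
$$\|f_L-m\|\le(1+\eta)\sqrt\kappa\,\|m-z^\star\|+2\sqrt\kappa\,\eta+\big(1+\sqrt{2\kappa}+\sqrt{3\kappa}\big)\xi .$$
The coefficient of $\xi$ is at most $5\sqrt\kappa$. Taking expectations, applying Lemma B.2 and taking the infimum over $z^\star$ completes the proof. ∎
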